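\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oU}{\overline{U}}
\newcommand{\uU}{\underline{U}}
\DeclareMathOperator{\dr}{dr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Reg}{Reg}
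\DeclareMathOperator{\Div}{div}

\title{The Critical Discount Rate for the Mean Field Limit\\ of Infinite Horizon Games with Quadratic Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study discounted $N$-player games on the torus with independent Brownian noises, a quadratic cost of control and a continuous mean field reward. Players use bounded closed loop controls that may depend on the whole past. We ask whether the mean field game describes all exact Nash equilibria when $N\to\infty$ and the discount rate $\lambda$ tends to zero with $\lambda\log N\to\kappa$. The answer changes at an explicit constant $\kappa_c$: the best stationary reward of a planner minus the minmax reward of a single player. If $\kappa>\kappa_c$, every sequence of Nash equilibria asymptotically satisfies the optimality condition of the mean field game. Under Lasry--Lions monotonicity it then converges, in discounted time average, to the ergodic mean field equilibrium. If $\kappa<\kappa_c$, this fails even for monotone games: every distribution whose stationary reward exceeds the minmax reward by more than $\kappa$ is a limit of exact Nash equilibria. If the excess is less than $\kappa$, a distribution can be such a limit only if it is an ergodic mean field equilibrium.
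\end{abstract}

\tableofcontents

\section{Introduction}
The mean field games of Lasry and Lions \cite{LL} and of Huang, Malham\'e and Caines \cite{HMC} rest on the premise that a large population does not react to a single player. Over an infinite horizon this premise is in doubt, since a patient population has time to notice a deviation and to punish it. For games on the torus with quadratic costs, we determine how large the population has to be, relative to its patience, for the premise to hold in every Nash equilibrium.

\subsection{Generalities on the convergence problem in infinite horizon}
Carmona, Tangpi and Zhang \cite{CTZ} developed discounted infinite horizon and invariant mean field games in the weak formulation of Carmona and Lacker \cite{CL}. They prove existence and uniqueness and compare with finite horizon games, but do not treat the $N$-player game. A central difficulty in their work is that two controls induce laws which are equivalent on every bounded time interval and in general singular on the half line. For an $N$-player game this has a strategic meaning: a lasting deviation cannot be identified in the short run, but becomes evident in the long run.

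Both effects are visible in the literature on closed loop equilibria. On a finite horizon, Cardaliaguet, Delarue, Lasry and Lions \cite{CDLL} prove convergence of Markovian equilibria of monotone games. Lacker \cite{Lacker} shows that even path dependent equilibria have only weak mean field equilibria as limits; see also \cite{LLF,PT}. For the ergodic criterion, Cardaliaguet and Rainer \cite{CR} obtain a whole interval of limiting equilibrium payoffs, defined through approximate equilibria, in a game with a single mean field equilibrium. Convergence in infinite horizon is known for strategies with which players cannot punish one another. Feedbacks of a player's own state are treated in \cite{LL,Feleqi}. Open loop controls are treated by Jackson and Tangpi \cite{JT} in the discounted case and by Tangpi and Zhang \cite{TZ} in the ergodic case. The limit model itself shows no transition: for smooth monotone data, discounted solutions approach the ergodic one as the discount vanishes \cite{CP}. These results leave open for which pairs $(N,\lambda)$ the discounted mean field game is a valid model of the closed loop game.

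The same tension is classical for repeated games with noisy observations. For a fixed number of patient players there are folk theorems \cite{FLM,HSTV}, while for fixed patience and many small players there are anti-folk theorems \cite{Green,FLP,PRU}. Sugaya and Wolitzky \cite{SW} let both parameters vary. They show that play is nearly myopic if the discount rate is large compared with the information available per player. In the 2021 version of their paper, a folk theorem holds under random auditing if the discount rate times $\log N$ is small compared with this information. A logarithm thus appears there as the gap between a necessary and a sufficient condition. In our games the information per player is of order one, and the logarithm turns out to be the true scale.

\subsection{Framework of the paper}
Player $i$ controls the drift $\alpha^i$ of a Brownian motion $X^i$ on $\T^d$, observes the past of all states, and maximizes
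$$\E\int_0^\infty\lambda e^{-\lambda t}\Big(f(X^i_t,\mu_t)-\frac12|\alpha^i_t|^2\Big)dt,\qquad \mu_t=\frac1N\sum_{j=1}^N\delta_{X^j_t}.$$
We work in the weak formulation of \cite{CTZ} and assume only that $f$ is continuous. As in \cite{CR}, each control is bounded, but no common bound is prescribed.

If the population is held at a distribution $m$ at least cost, each player earns
$$R(m)=\int f(x,m)\,m(dx)-\frac18\int\frac{|\nabla m|^2}{m}\,dx.$$
Let $V^*=\max R$. Let $v_*$ be the principal eigenvalue of $\frac12\Delta+\min_m f(\cdot,m)$. This is the long run reward of a player who always faces the worst distribution for its current position, and we call it the minmax reward. The critical constant is $\kappa_c=V^*-v_*$.

\subsection{Summary of the results}
Let $N\to\infty$, $\lambda\to0$ and $\lambda\log N\to\kappa\in[0,\infty]$. Equilibria are exact, and their convergence is understood in discounted time average. In the framework above we prove the following.
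\begin{itemize}
\item If $\kappa>\kappa_c$, an outsider who takes $\mu$ as given cannot asymptotically earn more than the average player, in any Nash equilibrium. If $f$ is also monotone, all Nash equilibria converge to the ergodic mean field equilibrium (Theorem \ref{thm:above}).
\item If $\kappa<\kappa_c$, every $m$ with $R(m)>v_*+\kappa$ is a limit of Nash equilibria. This includes the planner's optimum (Theorem \ref{thm:below}).
\item For every $\kappa$, a limit $m$ with $R(m)<v_*+\kappa$ is an ergodic mean field equilibrium (Theorem \ref{thm:rent}).
\end{itemize}
The population needed to justify the mean field game is therefore $\exp(\kappa_c/\lambda)$, to leading exponential order. For the games of \cite{CR} with quadratic cost, $\kappa_c$ is the length of the interval of payoffs found there.

The constant has a simple heuristic explanation. With a quadratic cost, a player who is disciplined by the threat of losing a total reward $\Gamma$ accepts a probability of about $e^{-\Gamma}$ that the threat is carried out. In a mean field game only the population as a whole can carry it out. The scheme is therefore affordable only if $Ne^{-\Gamma}$ is small. The largest available loss is $\Gamma=(R(m)-v_*)/\lambda$.

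\subsubsection{Convergence above the threshold}
Lacker's argument \cite{Lacker} averages the Girsanov densities of the players' deviations. These densities grow exponentially in time, at a rate that depends on a bound for the controls. We have no such bound, and we work instead with a soft minimum of the players' continuation values. In It\^o's formula for the soft minimum, the second order term cancels the costs of control, up to an error proportional to the largest weight carried by one player. Above the threshold this weight is exponentially small. The cancellation is a many-player form of the Hopf--Cole transformation. No master equation is used.

\subsubsection{A folk theorem below the threshold}
We construct equilibria by steering a vector of promised continuation values inside a compact set. This is the self-generation method of Abreu, Pearce and Stacchetti \cite{APS}, with the tangential transfers of Fudenberg, Levine and Maskin \cite{FLM}, in the continuous time form due to Sannikov \cite{Sannikov}. Our task is to find a set that works in dimension $N$ up to the sharp constant. Players whose promise is low are asked for a large and useless effort. When one promise reaches the minmax level, the population pursues that player. That players take part in their own punishment is an idea of Abreu \cite{Abreu}. We need no public randomization.

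\medskip
Section \ref{sec:main} contains the setting and the statements. Theorems \ref{thm:above} and \ref{thm:rent} are proved in Section \ref{sec:conv}, and Theorem \ref{thm:below} in Section \ref{sec:folk}. Appendix \ref{app} contains a viability lemma.

\section{Preliminaries and main results}\label{sec:main}

\subsection{Notation}
Let $\T^d=\R^d/\mathbb{Z}^d$, and let $\cP$ be the compact space of probability measures on $\T^d$ with the $1$-Wasserstein distance $\cW_1$. We write $\langle g,m\rangle=\int g\,dm$ and identify measures with their densities. For $x\in(\T^d)^N$ we put $\mu_x=\frac1N\sum_j\delta_{x^j}$. On $(\T^d)^N$, $\partial_j$ is the gradient in $x^j$ and $\Delta$ is the full Laplacian. For $\alpha\in(\R^d)^N$ we put $\|\alpha\|_N=\frac1N\sum_j|\alpha^j|$.

We use the following fact several times. Let $0\le g_1\le g_2\le\cdots$ and $\phi$ be continuous functions on a compact space, with $\phi\le0$ wherever all $g_n$ vanish. Then for every $\eps>0$,
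\begin{equation}\label{eq:compact}
\phi\le\eps+ng_n\quad\text{for all large }n.
\end{equation}
Indeed, the open sets $\{\phi<\eps+ng_n\}$ increase and cover the space.

Put $I(m)=\frac12\int|\nabla\sqrt m|^2dx$ if $m$ has a density with $\sqrt m\in H^1(\T^d)$, and $I(m)=\infty$ otherwise. The functional $I$ is convex, translation invariant and lower semicontinuous. Hence $I(m*k)\to I(m)$ when $k\to\delta_0$ through smooth positive probability densities. For bounded measurable $V$,
$$\Lambda(V):=\max_{m\in\cP}\big\{\langle V,m\rangle-I(m)\big\}$$
is the principal eigenvalue of $\frac12\Delta+V$, by the Rayleigh--Ritz formula (see also \cite{DV}). The maximizer is unique. It is the square of the normalized positive eigenfunction, which is of class $C^1$. If $V$ is smooth, the logarithm $\varphi$ of this eigenfunction is smooth and
\begin{equation}\label{eq:eigen}
\tfrac12\Delta\varphi+\tfrac12|\nabla\varphi|^2+V=\Lambda(V).
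\end{equation}
If $m$ is smooth and positive, the diffusion with drift $\nabla m/(2m)$ is reversible and ergodic with invariant law $m$. Its mean cost of control is $I(m)$.

\subsection{Probabilistic setup}
Let $W=(W^1,\dots,W^N)$ be the canonical $dN$-dimensional Brownian motion under the Wiener measure $\Prob$. Fix $x_0\in(\T^d)^N$ and put $X=x_0+W$ modulo $\mathbb{Z}^{dN}$ and $\mu_t=\mu_{X_t}$. We use the locally completed filtration $(\mathcal F_t)$ of \cite[Appendix A]{CTZ}. It satisfies the usual conditions on bounded time intervals and has the martingale representation property under every locally equivalent measure.

A \emph{control} is a bounded progressively measurable $\R^d$-valued process. It is thus a function of the past of all states. A profile of controls $\alpha=(\alpha^1,\dots,\alpha^N)$ defines, by Girsanov's theorem, a measure $\Prob^\alpha$ under which
$$dX^i_t=\alpha^i_t\,dt+dB^i_t$$
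for independent Brownian motions $B^i$. All these measures are equivalent on each $\mathcal F_t$. For an It\^o process $\xi$ we denote its drift and volatilities under $\Prob^\alpha$ by
$$d\xi=(\dr\xi)\,dt+\sum_j\vol^j\xi\cdot dB^j,\qquad|\vol\xi|^2=\sum_j|\vol^j\xi|^2.$$

\subsection{The game and its mean field counterpart}
\begin{assumption}[Standing assumption]
The function $f:\T^d\times\cP\to\R$ is continuous.
\end{assumption}
Write $f^i(x)=f(x^i,\mu_x)$. For $\lambda>0$, the reward of player $i$ and the average reward are
$$J^i(\alpha)=\E^\alpha\int_0^\infty\lambda e^{-\lambda t}\Big(f^i(X_t)-\frac12|\alpha^i_t|^2\Big)dt,\qquad\bar J(\alpha)=\frac1N\sum_iJ^i(\alpha).$$
A profile is a \emph{Nash equilibrium} if no player can increase its reward by changing its own control. We set
$$R(m)=\langle f(\cdot,m),m\rangle-I(m),\qquad\underline f(x)=\min_{m\in\cP}f(x,m),$$
and
\begin{equation}\label{eq:kc}
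V^*=\max_{\cP}R,\qquad v_*=\Lambda(\underline f),\qquad\kappa_c=V^*-v_*.
\end{equation}
The function $R$ is upper semicontinuous, $\underline f$ is continuous, and $0\le\kappa_c\le\max f-\min f$.

\begin{definition}
A measure $m\in\cP$ is an \emph{ergodic mean field equilibrium} if it maximizes $\nu\mapsto\langle f(\cdot,m),\nu\rangle-I(\nu)$, that is, if $R(m)=\Lambda(f(\cdot,m))$.
\end{definition}
This is the stationary game of \cite{LL}, and the undiscounted counterpart of the invariant game of \cite{CTZ}. An equilibrium exists by Schauder's theorem. It is unique if $f$ is \emph{monotone} in the sense of Lasry and Lions, that is, if
$$\langle f(\cdot,m)-f(\cdot,m'),m-m'\rangle\le0\qquad\text{for all }m,m'\in\cP.$$

To express the validity of the mean field game without assuming uniqueness, we introduce an outsider. It observes the $N$ players, is driven by its own noise, and has no influence on $\mu$. Its control is a progressively measurable random vector field $\beta_t(x)$ on $\T^d$, smooth in $x$ and bounded together with each of its space derivatives. Its conditional law, started from the uniform distribution, solves
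\begin{equation}\label{eq:FP}
\partial_t\nu_t=\tfrac12\Delta\nu_t-\Div(\beta_t\nu_t),\qquad\nu_0=1.
\end{equation}

\begin{definition}
The reward of the outsider and the \emph{mean field regret} of a profile $\alpha$ are
$$J^0(\alpha,\beta)=\E^\alpha\int_0^\infty\lambda e^{-\lambda t}\big\langle f(\cdot,\mu_t)-\tfrac12|\beta_t|^2,\nu_t\big\rangle dt,\qquad\Reg(\alpha)=\sup_\beta J^0(\alpha,\beta)-\bar J(\alpha).$$
\end{definition}
The outsider solves the control problem of the representative player of the discounted mean field game in the environment $\mu$. The inequality $\Reg(\alpha)\le\eps$ is thus the analogue, for a random environment, of the optimality condition of an $\eps$-mean field equilibrium.

\begin{definition}
The \emph{occupation law} of $\alpha$ is the probability measure $\Pi^\alpha=\E^\alpha\int_0^\infty\lambda e^{-\lambda t}\delta_{\mu_t}dt$ on $\cP$. Profiles $\alpha^N$ \emph{converge} to $m\in\cP$ if $\int\cW_1(\mu,m)\,\Pi^{\alpha^N}(d\mu)\to0$.
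\end{definition}

\subsection{Main results}
\begin{assumption}[Scaling]\label{asmp:scale}
The $N$-player game has an arbitrary deterministic initial state and a discount rate $\lambda_N>0$, where $\lambda_N\to0$ and $\lambda_N\log N\to\kappa\in[0,\infty]$.
\end{assumption}

\subsubsection{The threshold}
\begin{theorem}\label{thm:above}
Let Assumption \ref{asmp:scale} hold with $\kappa>\kappa_c$, and let $\alpha^N$ be any Nash equilibria. Then
$$\limsup_{N\to\infty}\Reg(\alpha^N)\le0.$$
If $f$ is monotone, then $\alpha^N$ converges to the ergodic mean field equilibrium $\bar m$, and $\bar J(\alpha^N)\to R(\bar m)$.
\end{theorem}
The equilibria need not be symmetric or Markovian, and their bounds may grow arbitrarily fast with $N$. For the existence theory of Markovian equilibria, which we do not use, see \cite{BF}.

\begin{theorem}\label{thm:below}
Let Assumption \ref{asmp:scale} hold with $\kappa<\kappa_c$, and let $m\in\cP$ satisfy $R(m)>v_*+\kappa$. Then for all large $N$ there are Nash equilibria $\alpha^N$ that converge to $m$ and in which all players have the same reward, which tends to $R(m)$. Some of these measures $m$ are not ergodic mean field equilibria, and for each of those $\liminf_N\Reg(\alpha^N)>0$.
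\end{theorem}

The lower bound on $R(m)$ cannot be lowered.

\begin{theorem}\label{thm:rent}
Let Assumption \ref{asmp:scale} hold. If Nash equilibria $\alpha^N$ converge to $m$ and $R(m)<v_*+\kappa$, then $m$ is an ergodic mean field equilibrium.
\end{theorem}

For monotone $f$ with $R(\bar m)<V^*$, the transition is discontinuous. Equilibria reach the planner's reward $V^*$ for every $\kappa<\kappa_c$, and only the reward $R(\bar m)$ for $\kappa>\kappa_c$.

\subsubsection{Examples}
For a congestion reward $f(x,m)=-(g*m)(x)$ with $g$ continuous, even and positive definite, the game is monotone and $\bar m$ is uniform. Here $V^*=-\int g$ and $v_*=-g(0)$, so
$$\kappa_c=g(0)-\int_{\T^d}g.$$
The mean field equilibrium is efficient, and below the threshold inefficient Nash equilibria appear.

For a public good $f(x,m)=r\int\cos(2\pi y)\,m(dy)$ on the circle, with $r>0$, the game is again monotone. The equilibrium $\bar m$ is uniform and has reward $0$. Here $V^*=\Lambda(r\cos2\pi\,\cdot)>0$ and $\kappa_c=r+V^*$. The best limiting equilibrium reward drops from $V^*$ to $0$ as $\kappa$ crosses $\kappa_c$.

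\begin{remark}
We do not treat the borderline cases $\kappa=\kappa_c$ and $R(m)=v_*+\kappa$, and we do not claim that every mean field equilibrium is a limit. The proofs use the quadratic cost and the exactness of the equilibria. The proof of Theorem \ref{thm:below} also uses that the bound on the controls is not fixed in advance.
\end{remark}

\section{Proofs of the convergence results}\label{sec:conv}

\subsection{Continuation values}
For a profile $\alpha$, define the bounded processes
$$Y^i_t=\E^\alpha\Big[\int_t^\infty e^{-\lambda(s-t)}\Big(f^i(X_s)-\frac12|\alpha^i_s|^2\Big)ds\,\Big|\,\mathcal F_t\Big],\qquad\bar Y=\frac1N\sum_iY^i.$$
Then $J^i(\alpha)=\lambda Y^i_0$. By martingale representation,
\begin{equation}\label{eq:BSDE}
dY^i_t=\Big(\lambda Y^i_t-f^i(X_t)+\frac12|\alpha^i_t|^2\Big)dt+\sum_jZ^{ij}_t\cdot dB^j_t.
\end{equation}
Conversely, every bounded solution of \eqref{eq:BSDE} is the continuation value, because $e^{-\lambda t}Y^i_t+\int_0^te^{-\lambda s}(f^i-\frac12|\alpha^i|^2)ds$ is then a bounded local martingale. The following characterization is standard on a finite horizon; see for instance \cite{PT}.

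\begin{lemma}\label{lem:nash}
The profile $\alpha$ is a Nash equilibrium if and only if $Z^{ii}=\alpha^i$ holds $dt\times\Prob$-a.e.\ for every $i$.
\end{lemma}
\begin{proof}
Let player $i$ replace $\alpha^i$ by a control $\beta$, and call the new profile $\alpha'$. By local equivalence, \eqref{eq:BSDE} and the bound on $Y$ remain valid under $\Prob^{\alpha'}$, with $B=W-\int\alpha\,dt$. The drift of $Y^i$ under $\Prob^{\alpha'}$ is
\begin{equation}\label{eq:dev}
\lambda Y^i-f^i(X)+\tfrac12|\beta|^2+g,\qquad g=(\beta-\alpha^i)\cdot(Z^{ii}-\alpha^i)-\tfrac12|\beta-\alpha^i|^2.
\end{equation}
If $g$ is bounded, it follows that $J^i(\alpha')-J^i(\alpha)=\E^{\alpha'}\int_0^\infty\lambda e^{-\lambda t}g_t\,dt$. When $Z^{ii}=\alpha^i$, the process $g$ is bounded and nonpositive, so no deviation is profitable. Conversely, put $r=Z^{ii}-\alpha^i$ and $\beta=\alpha^i+r/(1+|r|^2)$. Then $0\le g\le1$, and $g>0$ wherever $r\ne0$. In an equilibrium we therefore have $r=0$ a.e.
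\end{proof}

For a smooth positive probability density $k$, put $R_k(\mu)=\langle f(\cdot,\mu),\mu\rangle-I(\mu*k)$. This is a continuous function on $\cP$, bounded above by $\|f\|_\infty$. As $k\to\delta_0$, we have $R_k\to R$ pointwise. We also have $\max R_k\to V^*$, by the compactness of $\cP$ and the lower semicontinuity of $I$.

\begin{lemma}\label{lem:bounds}
\begin{itemize}
\item[(i)] Let $\eps>0$. If $\lambda$ is small enough, depending only on $f$ and $\eps$, every Nash equilibrium satisfies $v_*-\eps\le\lambda Y^i_t\le\|f\|_\infty$ for all $i$ and $t$, almost surely.
\item[(ii)] For every $k$ as above there is $C_k$ such that, for every profile and every stopping time $T$, on $\{T<\infty\}$,
$$\lambda\bar Y_T\le\E^\alpha\Big[\int_T^\infty\lambda e^{-\lambda(s-T)}R_k(\mu_s)\,ds\,\Big|\,\mathcal F_T\Big]+C_k\Big(\lambda+\frac1N\Big).$$
In particular, for every $\eps>0$, we have $\lambda\bar Y\le V^*+\eps$ when $N$ is large and $\lambda$ is small.
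\end{itemize}
\end{lemma}
\begin{proof}
(i) The upper bound is clear. Choose a smooth $V$ with $\underline f-\eps/2\le V\le\underline f$, and let $\varphi$ solve \eqref{eq:eigen}. Let player $i$ deviate to $\beta=\nabla\varphi(X^i)$. By \eqref{eq:dev} and Lemma \ref{lem:nash}, the bounded process $Y^i-\varphi(X^i)$ then has drift at most $\lambda Y^i-\Lambda(V)$. Discounting and taking conditional expectations gives $\lambda Y^i_t\ge\Lambda(V)-2\lambda\|\varphi\|_\infty$. This holds under $\Prob^\alpha$ too, by local equivalence. Finally, $\Lambda(V)\ge v_*-\eps/2$.

(ii) Put $m_t=\mu_t*k$, $\;j_t=\frac1N\sum_i\alpha^i_tk(\cdot-X^i_t)$ and $S_t=\frac12\int m_t\log m_t\,dx$. Since $\min k\le m_t\le\max k$, the process $S$ is bounded by a constant depending only on $k$. It\^o's formula gives
$$\dr S\le-2I(m_t)+\frac12\int\frac{\nabla m_t\cdot j_t}{m_t}dx+\frac{C_k}N\le-I(m_t)+\frac12\int\frac{|j_t|^2}{m_t}dx+\frac{C_k}N.$$
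By the Cauchy--Schwarz inequality, $\int|j_t|^2/m_t\,dx\le\frac1N\sum_i|\alpha^i_t|^2$. The average running reward is therefore at most $R_k(\mu_t)-\dr S+C_k/N$. Integrate against $\lambda e^{-\lambda(s-T)}ds$ and condition on $\mathcal F_T$. The term $\dr S$ contributes at most $2\lambda\|S\|_\infty$.
\end{proof}

\subsection{The soft minimum}
The next estimate bounds the regret as long as the average continuation value stays below $v_*/\lambda+\log N$ by a margin $c/\lambda$.

\begin{proposition}\label{prop:softmin}
There is a constant $C$, depending only on $\|f\|_\infty$, with the following property. For all $c,\eps\in(0,\frac12)$ there is $\lambda_0>0$ such that, for every $N$, every $\lambda\le\lambda_0$ and every Nash equilibrium $\alpha$,
$$\Reg(\alpha)\le C\big(\eps+\E^\alpha e^{-\lambda T}\big),\qquad T:=\inf\{t\ge0:\lambda\bar Y_t\ge v_*+\lambda\log N-c\}.$$
\end{proposition}
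\begin{proof}
\emph{Step 1: a kernel.} Put $D(z)=\sum_{l=1}^d(1-\cos2\pi z_l)$. By \eqref{eq:compact}, there is $C_\eps>0$ such that
$$f(x',\mu)\ge f(x,\mu)-\eps-C_\eps D(x-x')\qquad\text{for all }x,x',\mu.$$
For $A>0$, let $k$ be a positive principal eigenfunction of $\frac12\Delta-AD$. Then
$$\frac{\Delta k}{2k}=A(D-e_A),\qquad e_A=\min_{m}\Big\{\langle D,m\rangle+\frac{I(m)}A\Big\},$$
and $e_A\to0$ as $A\to\infty$. Fix $A$ so large that $C_\eps e_A\le\eps$ and $\rho:=1-C_\eps/A\ge1-\eps$. Since $(1-\rho)\Delta k/(2k)=C_\eps(D-e_A)$, we obtain
\begin{equation}\label{eq:kernel}
f(x',\mu)+\frac{\Delta k}{2k}(x-x')\ge f(x,\mu)+\rho\,\frac{\Delta k}{2k}(x-x')-2\eps.
\end{equation}
Next fix $\theta>1$ such that
\begin{equation}\label{eq:theta}
(\theta-1)\big(2\|f\|_\infty+1+\|\nabla\log k\|_\infty^2\big)\le\min(\eps,c/4).
\end{equation}
By Lemma \ref{lem:bounds}(i), we may assume that $v_*-c/2\le\lambda Y^i\le\|f\|_\infty$. In particular $|\lambda Y^i|\le\|f\|_\infty+1$.

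\emph{Step 2: It\^o's formula.} For $x\in\T^d$ define
$$\xi^i=-\theta Y^i+\log k(x-X^i),\qquad\ell(x)=\log\Big(\frac1N\sum_ie^{\xi^i}\Big),\qquad p_i=\frac{e^{\xi^i}}{\sum_je^{\xi^j}}.$$
Thus $-\ell(x)/\theta$ is a soft minimum of the $Y^i$, weighted towards the players near $x$. Put $q_i=(\nabla\log k)(x-X^i)$ and $\sigma^{ij}=\vol^j\xi^i$. By Lemma \ref{lem:nash}, $\sigma^{ii}=-(\theta\alpha^i+q_i)$. Hence
\begin{align*}
\dr\xi^i&=\theta(f^i-\lambda Y^i)-\frac\theta2|\alpha^i|^2-\alpha^i\cdot q_i+\frac{\Delta k}{2k}(x-X^i)-\frac12|q_i|^2\\
&=\theta(f^i-\lambda Y^i)+\frac{\Delta k}{2k}(x-X^i)-\frac{\theta-1}{2\theta}|q_i|^2-\frac1{2\theta}|\sigma^{ii}|^2.
\end{align*}
Moreover $\vol^j\ell=\sum_ip_i\sigma^{ij}$ and
$$\dr\ell=\sum_ip_i\dr\xi^i+\frac12\sum_{i,j}p_i|\sigma^{ij}-\vol^j\ell|^2.$$
We keep only the terms $i=j$ of the double sum and use
$$|\sigma^{ii}-\vol^i\ell|^2\ge\frac{|\sigma^{ii}|^2}\theta-\frac{|\vol^i\ell|^2}{\theta-1}.$$
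The terms $|\sigma^{ii}|^2$ cancel, and the controls disappear with them. We also have
$$\sum_ip_i\frac{\Delta k}{k}(x-X^i)=\Delta\ell+|\nabla\ell|^2,\qquad-\theta\sum_ip_iY^i\ge\ell-\log\max k.$$
The inequality holds because $\xi^i=\ell+\log(Np_i)$ and $\sum_ip_i\log(Np_i)\ge0$. With \eqref{eq:kernel} and \eqref{eq:theta}, this yields
\begin{equation}\label{eq:ell}
\dr\ell+\frac{\max_ip_i}{2(\theta-1)}|\vol\ell|^2\ge\lambda\ell+f(x,\mu_t)+\frac\rho2\big(\Delta\ell+|\nabla\ell|^2\big)-3\eps-\lambda\log\max k.
\end{equation}

\emph{Step 3: no player has a large weight.} For $t<T$, the quantity $\lambda(\bar Y-Y^i)$ is at most $\lambda\log N-c/2$. It is also at most $2\|f\|_\infty+1$. By \eqref{eq:theta}, $\theta\lambda(\bar Y-Y^i)\le\lambda\log N-c/4$. Jensen's inequality now gives
$$p_i\le\frac{\max k}{\min k}\,\frac{e^{\theta(\bar Y-Y^i)}}N\le\frac{\max k}{\min k}\,e^{-c/(4\lambda)}\le(\theta-1)\lambda^3$$
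for small $\lambda$. Put $L=(e^{\lambda^3\ell}-1)/\lambda^3$, so that
$$\dr L=e^{\lambda^3\ell}\Big(\dr\ell+\frac{\lambda^3}2|\vol\ell|^2\Big).$$
The quantities $\lambda\ell$, $\nabla\ell$ and $\Delta\ell$ are bounded in terms of $f$ and $k$. Therefore $e^{\lambda^3\ell}=1+O(\lambda^2)$, and $L-\ell$, $\nabla(L-\ell)$ and $\Delta(L-\ell)$ are $O(\lambda)$. The right side of \eqref{eq:ell} is bounded in the same way. For small $\lambda$ and $t<T$ we conclude that
\begin{equation}\label{eq:L}
\dr L(x)\ge\lambda L+f(x,\mu_t)+\frac\rho2\big(\Delta L+|\nabla L|^2\big)-4\eps.
\end{equation}

\emph{Step 4: comparison with the outsider.} Let $\beta$ be a control of the outsider. We may assume that $J^0(\alpha,\beta)\ge J^0(\alpha,0)$, so that
\begin{equation}\label{eq:cost}
\E^\alpha\int_0^\infty\lambda e^{-\lambda t}\big\langle\tfrac12|\beta_t|^2,\nu_t\big\rangle dt\le2\|f\|_\infty.
\end{equation}
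The solution of \eqref{eq:FP} is smooth in $x$. On bounded time intervals it is bounded above and below by positive deterministic constants. Put
$$\rho'=\frac{1+\rho}{2\rho},\qquad\Theta_t=\langle L_t-\rho'\log\nu_t,\nu_t\rangle,\qquad g=\nabla L,\qquad s=\nabla\log\nu.$$
Since $\langle\log\nu,\nu\rangle\ge0$, we have $\Theta\le\langle L,\nu\rangle$. By \eqref{eq:FP}, \eqref{eq:L}, the stochastic Fubini theorem and integration by parts, for $t<T$,
$$\dr\Theta\ge\lambda\Theta+\Big\langle f(\cdot,\mu_t)+\frac\rho2(|g|^2-g\cdot s)+\Big(\beta-\frac s2\Big)\cdot(g-\rho's),\ \nu_t\Big\rangle-4\eps.$$
Expanding the square shows that
$$\frac\rho2(|g|^2-g\cdot s)+\Big(\beta-\frac s2\Big)\cdot(g-\rho's)+\frac{|\beta|^2}{2\rho}=\frac1{2\rho}\Big|\rho g+\beta-\frac{1+\rho}2s\Big|^2+\frac{1-\rho^2}{8\rho}|s|^2,$$
which is nonnegative. Consequently the process
$$e^{-\lambda t}\Theta_t-\int_0^te^{-\lambda r}\Big(\Big\langle f(\cdot,\mu_r)-\frac{|\beta_r|^2}{2\rho},\nu_r\Big\rangle-4\eps\Big)dr,$$
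stopped at $T$, is a local submartingale. It is bounded on bounded intervals, so it is a submartingale.

For small $\lambda$ we have $\lambda\Theta\le C$. Since $L\ge\ell\ge-\theta\bar Y+\log\min k$ and $\nu_0=1$, we also have $-\lambda\Theta_0\le\bar J(\alpha)+2\eps$. Letting $t\to\infty$, we get
$$\bar J(\alpha)\ge\E^\alpha\int_0^T\lambda e^{-\lambda t}\Big\langle f(\cdot,\mu_t)-\frac{|\beta_t|^2}{2\rho},\nu_t\Big\rangle dt-6\eps-C\,\E^\alpha e^{-\lambda T}.$$
The same integral over $[T,\infty)$ is at most $\|f\|_\infty e^{-\lambda T}$. Using $1/\rho\le1+2\eps$ and \eqref{eq:cost}, we obtain $\bar J(\alpha)\ge J^0(\alpha,\beta)-C(\eps+\E^\alpha e^{-\lambda T})$. None of the smallness conditions on $\lambda$ depends on $N$, $\alpha$ or $\beta$.
\end{proof}

\subsection{Finishing the proofs of Theorems \ref{thm:above} and \ref{thm:rent}}
\begin{lemma}\label{lem:limits}
Suppose that $\lambda_N\to0$ and that $\Pi^{\alpha^N}$ converges weakly to $\Pi$. Then for every $\nu\in\cP$,
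$$\liminf_N\sup_\beta J^0(\alpha^N,\beta)\ge\int\langle f(\cdot,\mu),\nu\rangle\,\Pi(d\mu)-I(\nu),\qquad\limsup_N\bar J(\alpha^N)\le\int R\,d\Pi.$$
\end{lemma}
\begin{proof}
By mollification we may assume that $\nu$ is smooth and positive. For $\beta=\nabla\nu/(2\nu)$, the solution of \eqref{eq:FP} is deterministic, does not depend on $N$, and tends to $\nu$ as $t\to\infty$. This gives the first inequality. Lemma \ref{lem:bounds}(ii) gives $\limsup_N\bar J(\alpha^N)\le\int R_k\,d\Pi$. The second inequality follows from Fatou's lemma as $k\to\delta_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:above}]
Choose $c\in(0,\frac12)$ with $v_*+\kappa-c>V^*$. By Lemma \ref{lem:bounds}(ii), the time $T$ in Proposition \ref{prop:softmin} is infinite for large $N$. Since $\eps$ is arbitrary, $\limsup_N\Reg(\alpha^N)\le0$.

Now let $f$ be monotone, and pass to any subsequence along which $\Pi^{\alpha^N}$ has a limit $\Pi$. Lemma \ref{lem:limits} gives
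\begin{equation}\label{eq:sandwich}
\int\langle f(\cdot,\mu),\bar m\rangle\,\Pi(d\mu)-I(\bar m)\le\liminf_N\bar J(\alpha^N)\le\limsup_N\bar J(\alpha^N)\le\int R\,d\Pi.
\end{equation}
By monotonicity,
$$R(\mu)-\langle f(\cdot,\mu),\bar m\rangle+I(\bar m)\le\langle f(\cdot,\bar m),\mu-\bar m\rangle-I(\mu)+I(\bar m).$$
The right side is negative for $\mu\ne\bar m$, because $\bar m$ is the unique maximizer in $\Lambda(f(\cdot,\bar m))$. The left side has a nonnegative $\Pi$-integral by \eqref{eq:sandwich}. Hence $\Pi=\delta_{\bar m}$, and both ends of \eqref{eq:sandwich} equal $R(\bar m)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rent}]
We first show that $\limsup_N\Reg(\alpha^N)\le0$. For $\kappa=\infty$ this is Theorem \ref{thm:above}. Otherwise choose $c\in(0,\frac12)$ and $k$ such that $R_k(m)<v_*+\kappa-3c$, and let $T$ be as in Proposition \ref{prop:softmin}. For large $N$ we have $\lambda_N\bar Y_T\ge R_k(m)+2c$ on $\{T<\infty\}$. On this event, Lemma \ref{lem:bounds}(ii) gives
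$$\E^{\alpha^N}\Big[\int_T^\infty\lambda_Ne^{-\lambda_N(s-T)}|R_k(\mu_s)-R_k(m)|\,ds\,\Big|\,\mathcal F_T\Big]\ge c.$$
Multiplying by $e^{-\lambda_NT}$ and taking expectations, we find
$$c\,\E^{\alpha^N}e^{-\lambda_NT}\le\int|R_k(\mu)-R_k(m)|\,\Pi^{\alpha^N}(d\mu)\longrightarrow0.$$
Proposition \ref{prop:softmin} proves the claim. Lemma \ref{lem:limits} with $\Pi=\delta_m$ now gives $\langle f(\cdot,m),\nu\rangle-I(\nu)\le R(m)$ for all $\nu\in\cP$.
\end{proof}

\section{Proof of the folk theorem}\label{sec:folk}
Theorem \ref{thm:below} will follow from a statement that is uniform in the discount rate.

\begin{proposition}\label{prop:folk}
Let $m$ be a smooth positive probability density, and put $a=\nabla m/(2m)$ and $\mathbf a(x)=(a(x^1),\dots,a(x^N))$. Let $\kappa>0$ and $\eps\in(0,1)$ satisfy $v_*+\kappa+9\eps<R(m)$. For all large $N$, all $0<\lambda\le\kappa/\log N$ and all initial states, there is a Nash equilibrium $\alpha$ such that
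$$J^i(\alpha)=R(m)-5\eps\quad\text{for all }i,\qquad\E^\alpha\int_0^\infty\lambda e^{-\lambda t}\|\alpha_t-\mathbf a(X_t)\|_N\,dt\le\eps.$$
\end{proposition}

Until the proposition is proved, $m$, $\kappa$ and $\eps$ are fixed. We read \eqref{eq:BSDE} as a forward equation for the promised values $Y$. It is steered by the matrix $Z\in(\R^d)^{N\times N}$, whose diagonal is the profile $\alpha$. By Lemma \ref{lem:nash}, any bounded $Z$ that keeps $Y$ bounded yields an equilibrium.

For a $C^2$ function $\Phi(x,y)$ on $(\T^d)^N\times\R^N$, It\^o's formula expresses the drift and volatilities of $\Phi(X,Y)$ as continuous functions of $(x,y,Z)$. We again write these as $\dr\Phi$ and $\vol^j\Phi$. In particular, for a smooth function $U$ on $(\T^d)^N$,
\begin{equation}\label{eq:drU}
\vol^j(y^i-U)=Z^{ij}-\partial_jU,\qquad\dr(y^i-U)=\lambda y^i-\cG^i[U](x,\alpha),
\end{equation}
where
$$\cG^i[U](x,\alpha)=f^i(x)-\frac12|\alpha^i|^2+\frac12\Delta U(x)+\sum_j\alpha^j\cdot\partial_jU(x).$$
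This expression is concave in $\alpha^i$ and maximal at $\alpha^i=\partial_iU(x)$.

\subsection{Correctors for cooperation and for pursuit}
Cooperation gives a player about $R(m)$ in the long run, and the population can hold a player down to about $v_*$. The next lemma states both facts as pointwise inequalities.

\begin{lemma}\label{lem:corr}
There is $C_0\ge\max(1,\|a\|_\infty)$ such that the following holds for all large $N$. For each $i$ there are smooth functions $\oU_i,\uU_i:(\T^d)^N\to\R$ and a map $b_i=(b_i^j)_{j}:(\T^d)^N\to(\R^d)^N$, with $b_i^i=\partial_i\uU_i$ and $|b_i^j|\le C_0$, such that
\begin{equation}\label{eq:corr}
\cG^i[\oU_i](x,\mathbf a(x))\ge R(m)-\eps,\qquad\cG^i[\uU_i](x,b_i(x))\le v_*+\eps
\end{equation}
for all $x$. Moreover, for $U\in\{\oU_i,\uU_i\}$,
\begin{equation}\label{eq:corrbd}
|U|,\ |\partial_iU|,\ |\Delta U|\le C_0,\qquad|\partial_jU|\le C_0/N\quad(j\ne i).
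\end{equation}
\end{lemma}
\begin{proof}
\emph{Cooperation.} The operator $\mathcal A=\frac12\Delta+a\cdot\nabla$ is self-adjoint in $L^2(m)$. Let $1,e_1,e_2,\dots$ be an orthonormal basis of smooth eigenfunctions, with $\mathcal Ae_l=-\gamma_le_l$ and $\gamma_l>0$. Its span is dense in $C(\T^d)$, so $\langle e_l,\mu\rangle=0$ for all $l$ only if $\mu=m$. By \eqref{eq:compact}, there is $n$ such that
$$\|f(\cdot,\mu)-f(\cdot,m)\|_\infty\le\frac\eps4+n\sum_{l\le n}\langle e_l,\mu\rangle^2\qquad\text{for all }\mu\in\cP.$$
Take a smooth $\tilde f$ with $\|\tilde f-f(\cdot,m)\|_\infty\le\eps/4$, and solve the Poisson equation
$$\mathcal A\psi+\tilde f-\tfrac12|a|^2=\langle\tilde f,m\rangle-I(m).$$
Set
$$\oU_i(x)=\psi(x^i)-n\sum_{l\le n}\frac{\langle e_l,\mu_x\rangle^2}{2\gamma_l}.$$
The first inequality in \eqref{eq:corr} follows from
\begin{equation}\label{eq:modes}
\Big(\frac12\Delta+\sum_ja(x^j)\cdot\partial_j\Big)\langle e_l,\mu_x\rangle^2=-2\gamma_l\langle e_l,\mu_x\rangle^2+O(1/N).
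\end{equation}

\emph{Pursuit.} Partition $\T^d$ into small cubes. By uniform continuity, for $n$ large there are maps $T_1,\dots,T_n:\T^d\to\R^d$, constant on each cube, such that the measures $\nu^z=\frac1n\sum_r\delta_{T_r(z)}$ on $\T^d$ satisfy $f(z,\nu^z)\le\underline f(z)+\eps/4$.

Now mollify the $T_r$. The potential $z\mapsto f(z,\nu^z)$ stays bounded by $\|f\|_\infty$ and changes only on a set of arbitrarily small measure. Its principal eigenvalue then changes arbitrarily little. Indeed, the maximizers in $\Lambda$ satisfy $I\le2\|f\|_\infty$, so by the Sobolev inequality they are bounded in $L^p$ for some $p>1$. Applying \eqref{eq:eigen} to a close smooth majorant of the potential, we obtain smooth $T_r$ and a smooth $\varphi$ such that
$$f(z,\nu^z)+\tfrac12\Delta\varphi(z)+\tfrac12|\nabla\varphi(z)|^2\le v_*+\eps/2.$$

Give player $j$ the label $r(j)\equiv j\pmod n$. For $j\ne i$ and $l\le d$, put
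$$s_{jl}=x^j_l-T_{r(j),l}(x^i)\in\R/\mathbb Z,$$
and let $|s|$ denote the distance to $0$ in $\R/\mathbb Z$. Then $\cW_1(\mu_x,\nu^{x^i})\le\frac1N\sum_{j,l}|s_{jl}|+O(1/N)$. By \eqref{eq:compact}, there is $C_1\ge1$ such that
$$f^i(x)\le f(x^i,\nu^{x^i})+\frac\eps8+\frac{C_1}N\sum_{j,l}|s_{jl}|+O(1/N).$$
Choose a smooth function $\omega$ on $\R/\mathbb Z$ that vanishes for $|s|\le\eps/(16dC_1)$ and whose only other critical point is $\frac12$, with $\omega''(\frac12)\le-C_1$. For a constant $K_0$ to be chosen, set
$$\uU_i(x)=\varphi(x^i)+\frac1N\sum_{j,l}\omega(s_{jl}),\qquad b_i^i=\partial_i\uU_i,\qquad b_i^j=-K_0\big(\omega'(s_{jl})\big)_{l\le d}\quad(j\ne i).$$
Differentiating, we find a constant $C_2$, independent of $K_0$ and $N$, such that
\begin{align*}
\cG^i[\uU_i](x,b_i)\le{}&v_*+\frac{5\eps}8+O(1/N)\\
&+\frac1N\sum_{j,l}\Big[C_1|s_{jl}|+\frac{\tau_{jl}}2\omega''(s_{jl})+C_2|\omega'(s_{jl})|-K_0\,\omega'(s_{jl})^2\Big].
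\end{align*}
Here $\tau_{jl}=1+|\nabla T_{r(j),l}(x^i)|^2$ lies in a fixed interval $[1,\bar\tau]$. The bracket, as a function of $(s,\tau)\in\R/\mathbb Z\times[1,\bar\tau]$, is at most $\eps/(16d)$ wherever $\omega'(s)=0$. By \eqref{eq:compact}, it is at most $\eps/(8d)$ everywhere if $K_0$ is large. This proves the second inequality in \eqref{eq:corr}. The bounds \eqref{eq:corrbd} and $|b_i^j|\le C_0$ can be read off the formulas.
\end{proof}

\subsection{The set of promises}
Choose $\theta\in(\frac12,1)$ such that
\begin{equation}\label{eq:gap}
v_*+\kappa/\theta+9\eps<R(m),
\end{equation}
and put $\gamma=(1-\theta)/4$. Let $\chi(s)=\exp(s_+^3)-1$. This is a convex $C^2$ function with $\chi\le\frac12+\chi'$. Define $\bar s>0$ by $\chi(\bar s)=16C_0^2/\eps$.

We use four more positive parameters, which will be fixed in this order: $\eta$ small, $M$ large, $\delta<1$ small, and $K\ge2C_0$ large. After that, $N$ is taken large. Constants $C$ depend on none of $\eta,M,\delta,K,N,\lambda$. Terms $o(1)$ tend to zero as $N\to\infty$, uniformly in $\lambda\le\kappa/\log N$ and in the point considered.

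Let $w_0(u)=\exp(-\theta\int_0^u\min(r_+,1)\,dr)$, and define $\bar u$ by $w_0(\bar u)=\delta/N$. Then
\begin{equation}\label{eq:ubar}
\bar u\le1+\theta^{-1}\log(N/\delta).
\end{equation}
Let $w$ be the product of $w_0$ and a smooth cutoff that decreases from $1$ to $0$ on $[\bar u,\bar u+1]$, with slope at most $2$ in absolute value. Put $h(u)=\int_u^\infty w$. Then $h$ is convex and $C^2$, vanishes on $[\bar u+1,\infty)$, and satisfies
\begin{equation}\label{eq:h}
\begin{aligned}
&w=1,\quad h''=0&&\text{for }u\le0,\\
&h''\le\theta w&&\text{where }w\ge\delta/N,\\
&h\le3w&&\text{where }w\ge\delta/N\text{ and }u\ge0,\\
&h\le\delta/N,\quad h''\le3\delta/N&&\text{where }w<\delta/N.
\end{aligned}
\end{equation}
On $(\T^d)^N\times\R^N$ define the $C^2$ functions
\begin{align*}
u_i&=y^i-\uU_i(x)-\frac{v_*+4\eps}\lambda,&H&=\sum_ih(u_i),\\
z_i&=y^i-\oU_i(x)-\frac{R(m)-4\eps}\lambda+e^{\gamma H},&G&=\frac1N\sum_i\chi(\eta z_i).
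\end{align*}
The set of promises is
$$\cK=\{H\le M,\ G\le1\}.$$
The first constraint keeps promises above the minmax level, and the second keeps them below the cooperative level. The term $e^{\gamma H}$ lowers the upper bound when a punishment approaches, in order to pay for it. We call player $i$ \emph{low} if $u_i<\bar u+1$, and write $\cL$ for the set of low players.

\begin{lemma}\label{lem:K}
The set $\cK$ is compact. For large $N$, at every point of $\cK$ we have
\begin{equation}\label{eq:range}
v_*+3\eps\le\lambda y^i\le R(m)-3\eps\quad\text{for all }i,\qquad z_i<0\quad\text{for all }i\in\cL.
\end{equation}
Moreover, $H=G=0$ whenever $y^i=(R(m)-5\eps)/\lambda$ for all $i$.
\end{lemma}
\begin{proof}
On $\cK$ we have $u_i\ge-M$ and $\eta z_i\le(\log(N+1))^{1/3}$. This gives compactness. It also gives the bounds on $\lambda y^i$, since $\lambda\le\kappa/\log N$. By \eqref{eq:ubar}, a low player has
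$$\lambda y^i\le v_*+4\eps+\kappa/\theta+o(1).$$
By \eqref{eq:gap}, this is less than $R(m)-5\eps$ for large $N$. On the other hand, $\lambda y^i\le R(m)-5\eps$ and $H\le M$ imply $z_i\le-\eps/\lambda+C_0+e^{\gamma M}<0$. The remaining claims follow.
\end{proof}

This lemma is where the inequality $R(m)>v_*+\kappa$ enters. It separates the players who contribute to $H$ from those who contribute to $G$.

\subsection{The incentives}
\begin{lemma}\label{lem:Z}
The parameters can be chosen so that, for large $N$, at every $(x,y)\in\cK$ there is a matrix $Z$, with diagonal $\alpha$, such that:
\begin{itemize}
\item[(a)] if $H=M$, then $\vol H=0$ and $\dr H<0$;
\item[(b)] if $G=1$, then $\vol G=0$ and $\dr G<0$;
\item[(c)] $\|\alpha-\mathbf a(x)\|_N+(2C_0/\eps)\dr H<\eps$.
\end{itemize}
Moreover, the $y$-gradients of the active constraints are linearly independent.
\end{lemma}
\begin{proof}
Put $w_i=w(u_i)$, $p_i=\frac\eta N\chi'(\eta z_i)$ and $P=\sum_ip_i$. The vector $(w_i)$ is supported in $\cL$, and by \eqref{eq:range} the vector $(p_i)$ is supported outside $\cL$. If $H=M$, then $(w_i)\ne0$. If $G=1$, then $P\ge\eta/2$, because $\chi\le\frac12+\chi'$. Since
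$$\nabla_yH=-(w_i)_i,\qquad\nabla_yG=(p_i)_i+P\gamma e^{\gamma H}\nabla_yH,$$
the claim of linear independence follows.

\emph{Step 1: definition of $Z$.} We distinguish three cases:
\begin{itemize}
\item[(I)] $H<M$;
\item[(II)] $H=M$ and $u_i>0$ for all $i$;
\item[(III)] $H=M$ and $u_{i_0}\le0$ for some $i_0$, which we fix.
\end{itemize}
The reference profile is $\bar\alpha=\mathbf a(x)$ in cases (I) and (II), and $\bar\alpha=b_{i_0}(x)$ in case (III).

Let $F=\{i:w_i\ge\delta/N\}$, with $i_0$ removed in case (III). These players will exert a large effort. Let $S=\{i:\eta z_i>\bar s\}$. These players are excused from the reference profile. We have $F\subset\cL$ and $S\cap\cL=\emptyset$. With $w_F=\sum_{i\in F}w_i$,
\begin{equation}\label{eq:counts}
|F|/N\le w_F/\delta,\qquad|S|/N\le1/\chi(\bar s).
\end{equation}
In case (II), \eqref{eq:h} gives $M\le3w_F+\delta$. We take $M$ large enough that this forces $w_F\ge2/\gamma$.

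Fix a unit vector $e\in\R^d$ and define
$$\zeta^j=\begin{cases}Ke,&j\in F,\\\bar\alpha^j-\partial_j\uU_j,&j\in\cL\setminus F,\\0,&j\notin\cL,\end{cases}\qquad\xi^j=\begin{cases}\bar\alpha^j-\partial_j\oU_j,&j\notin\cL\cup S,\\0,&j\in\cL\cup S.\end{cases}$$
Note that $\zeta^{i_0}=0$ in case (III). Put $r_i=0$ in case (I), $r_i=\one_{i\in F}/w_F$ in case (II), and $r_i=\one_{i=i_0}$ in case (III). Put $\hat p_j=p_j/P$ if $G=1$, and $\hat p_j=0$ otherwise. We define the rows of $Z$ by
\begin{align}
\vol^ju_i&=(\one_{i=j}-r_iw_j)\,\zeta^j&&\text{for }i\in\cL,\label{eq:rowlow}\\
\vol^jz_i&=(\one_{i=j}-\hat p_j)\,\xi^j&&\text{for }i\notin\cL.\label{eq:rowhigh}
\end{align}
This is well defined. By \eqref{eq:drU}, the first line determines the rows in $\cL$, and with them $\vol^jH=-\sum_{i\in\cL}w_i\vol^ju_i$. The second line then determines the other rows, because $\vol^jz_i=Z^{ij}-\partial_j\oU_i+\gamma e^{\gamma H}\vol^jH$.

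In cases (II) and (III) we have $\sum_iw_ir_i=1$, so $\vol H=0$. In case (I), $\vol^jH=-w_j\zeta^j$. If $G=1$, then $\vol^jG=(p_j-P\hat p_j)\xi^j=0$. This proves the statements on volatilities in (a) and (b).

\emph{Step 2: the actions.} In all cases $\vol^jH=0$ for $j\notin\cL$. The diagonal of $Z$ is therefore
\begin{equation}\label{eq:actions}
\alpha^j=\begin{cases}\partial_j\uU_j+(1-r_jw_j)Ke,&j\in F,\\\bar\alpha^j,&j\in\cL\setminus F,\\(1-\hat p_j)\bar\alpha^j+\hat p_j\,\partial_j\oU_j,&j\notin\cL\cup S,\\\partial_j\oU_j,&j\in S.\end{cases}
\end{equation}
For $j\notin F$ we have $|\alpha^j|\le C_0$. For $j\in F$ we have $r_jw_j\le\gamma/2$, so $|\alpha^j|\le2K$ and $|\alpha^j|^2\ge(1-\gamma)K^2-CK$. By \eqref{eq:counts} and $\sum_j\hat p_j\le1$, for large $N$,
\begin{equation}\label{eq:close}
\|\alpha-\bar\alpha\|_N\le\frac{2C_0}{\chi(\bar s)}+\frac{2C_0}N+\frac{2K|F|}N\le\frac\eps{4C_0}+\frac{2Kw_F}\delta.
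\end{equation}

\emph{Step 3: the drift of $H$.} We have
$$\dr H=-\sum_{i\in\cL}w_i\dr u_i+\frac12\sum_{i\in\cL}h''(u_i)|\vol u_i|^2.$$
By \eqref{eq:drU}, Lemma \ref{lem:corr}, \eqref{eq:range} and \eqref{eq:close},
\begin{align*}
\dr u_i&\ge\tfrac12(1-\gamma)K^2-CK&&\text{for }i\in F,\\
\dr u_i&\ge-C-CKw_F/\delta&&\text{for }i\in\cL\setminus F,\\
\dr u_{i_0}&\ge\eps-CKw_F/\delta&&\text{in case (III)}.
\end{align*}
The last line uses the second inequality in \eqref{eq:corr} and $\alpha^{i_0}=b_{i_0}^{i_0}$.

In case (III), $w_{i_0}=1$ and $h''(u_{i_0})=0$. The remaining players of $\cL\setminus F$ have total weight $\sum w_i\le\delta$. For them $|\vol u_i|=|\zeta^i|\le2C_0$ and $h''(u_i)\le3\delta/N$, so they contribute at most $C\delta$ to the second order term. For the players in $F$, \eqref{eq:h} and \eqref{eq:rowlow} give
$$\sum_{i\in F}h''(u_i)|\vol u_i|^2\le\theta\sum_j|\zeta^j|^2\sum_{i\in F}w_i(\one_{i=j}-r_iw_j)^2\le\theta\sum_jw_j|\zeta^j|^2.$$
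Indeed, the inner sum equals $w_j\one_{j\in F}$ in cases (I) and (III). In case (II) it equals $w_j-w_j^2/w_F$ for $j\in F$ and $w_j^2/w_F$ for $j\notin F$. We also have
$$|\vol H|^2\le\sum_jw_j|\zeta^j|^2\le K^2w_F+C\delta.$$
Now add these estimates and use $\frac12(1-\gamma)-\frac\theta2-\frac\gamma2=\gamma$. If $K$ is large given $\delta$, we obtain
\begin{equation}\label{eq:drH}
\begin{aligned}
\dr H+\frac\gamma2|\vol H|^2&\le C\delta-\Big(\gamma K^2-\frac{CK}\delta\Big)w_F-\eps\one_{\rm(III)}\\
&\le C\delta-\frac\gamma2K^2w_F-\eps\one_{\rm(III)}.
\end{aligned}
\end{equation}
For small $\delta$ this is negative in cases (II) and (III), which proves (a).

Since $\|\bar\alpha-\mathbf a(x)\|_N\le2C_0\one_{\rm(III)}$, the estimates \eqref{eq:close} and \eqref{eq:drH} bound the left side of (c) by
$$\frac\eps4+C\delta+\Big(\frac{2K}\delta-\frac{C_0\gamma}\eps K^2\Big)w_F.$$
This proves (c) for $\delta$ small and $K$ large.

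\emph{Step 4: the drift of $G$.} Let $i\notin\cL$. Then
$$\dr z_i=\lambda y^i-\cG^i[\oU_i](x,\alpha)+\gamma e^{\gamma H}\Big(\dr H+\frac\gamma2|\vol H|^2\Big).$$
In cases (I) and (II), \eqref{eq:actions} shows that $\alpha^i$ lies on the segment from $a(x^i)$ to the maximizer $\partial_i\oU_i$. Replacing $\alpha^i$ by $a(x^i)$ can therefore only decrease $\cG^i[\oU_i]$. By Lemma \ref{lem:corr}, \eqref{eq:range} and \eqref{eq:close},
$$\lambda y^i-\cG^i[\oU_i](x,\alpha)\le-\eps+CKw_F/\delta.$$
In case (III), the same quantity is at most $C+CKw_F/\delta$, by \eqref{eq:corrbd}. Use \eqref{eq:drH} and $0\le H\le M$, with $H=M$ in case (III), to get
$$\dr z_i\le-\eps+\big(C-\eps\gamma e^{\gamma M}\big)\one_{\rm(III)}+C\delta e^{\gamma M}+\Big(\frac{CK}\delta-\frac{\gamma^2}2K^2\Big)w_F.$$
Choosing first $M$, then $\delta$, then $K$, we obtain $\dr z_i\le-\eps/2$.

Suppose that $G=1$. For $j\notin S$ we have $\hat p_j\le2\chi'(\bar s)/N$, so \eqref{eq:rowhigh} gives
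$$|\vol z_i|^2\le C\one_{i\notin S}+C/N.$$
For $i\notin S$ we have $\chi''(\eta z_i)\le\chi''(\bar s)$. Further, $\chi''(s)=(6s_++9s_+^4)(1+\chi(s))$ and $\eta z_i\le(\log(N+1))^{1/3}$, so $\frac1N\sum_i\chi''(\eta z_i)\le C(\log N)^{4/3}$. Hence
$$\dr G=\sum_{i\notin\cL}p_i\dr z_i+\frac{\eta^2}{2N}\sum_{i\notin\cL}\chi''(\eta z_i)|\vol z_i|^2\le-\frac{\eps\eta}4+C\eta^2+o(1).$$
This is negative for $\eta$ small and $N$ large, which proves (b).
\end{proof}

\subsection{Finishing the proof of Theorem \ref{thm:below}}
\begin{proof}[Proof of Proposition \ref{prop:folk}]
By Lemmas \ref{lem:K} and \ref{lem:Z}, we can apply Lemma \ref{lem:viab} to $\cK$, with the open condition (c) and the initial promises $y^i_0=(R(m)-5\eps)/\lambda$. We obtain a Nash equilibrium with the stated rewards, along which (c) holds at all times. The process $H_t=H(X_t,Y_t)$ is bounded, is nonnegative and starts at $0$. Therefore
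$$\E^\alpha\int_0^\infty e^{-\lambda t}\dr H\,dt=\E^\alpha\int_0^\infty\lambda e^{-\lambda t}H_t\,dt\ge0.$$
Integrating (c) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:below}]
Choose $\kappa'$ with $\kappa<\kappa'<R(m)-v_*$. Then $\lambda_N\le\kappa'/\log N$ for large $N$.

Suppose first that $m$ is smooth and positive. Apply Proposition \ref{prop:folk} with $\kappa'$ and with $\eps=\eps_N$ tending to zero slowly enough. This gives equilibria $\alpha^N$ in which every player earns $R(m)-5\eps_N$. By \eqref{eq:modes},
$$\dr\langle e_l,\mu_t\rangle^2\le-2\gamma_l\langle e_l,\mu_t\rangle^2+C_l\big(\|\alpha^N_t-\mathbf a(X_t)\|_N+1/N\big),$$
where $C_l$ depends only on $m$ and $l$. Integrating against $\lambda_Ne^{-\lambda_Nt}dt$ gives
$$\int\langle e_l,\mu\rangle^2\,\Pi^{\alpha^N}(d\mu)\le C_l'(\eps_N+1/N+\lambda_N)\longrightarrow0$$
for every $l$. Every limit point of $\Pi^{\alpha^N}$ is therefore $\delta_m$, so $\alpha^N$ converges to $m$. A general $m$ with $R(m)>v_*+\kappa$ is a limit of smooth positive densities $m*k$ with $R(m*k)\to R(m)$, and a diagonal argument applies.

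Finally, since $\kappa<\kappa_c$, the set $\{R>v_*+\kappa\}$ contains a smooth positive density. It then contains all probability densities that are close to it in Lipschitz norm, and some of these are not $C^1$. Ergodic mean field equilibria have $C^1$ densities, so the set contains a measure that is not one. For every such measure $m$, Lemma \ref{lem:limits} gives
$$\liminf_N\Reg(\alpha^N)\ge\Lambda(f(\cdot,m))-R(m)>0.$$
This completes the proof.
\end{proof}

\appendix
\section{A viability lemma}\label{app}
The following form of the self-generation principle of \cite{APS,Sannikov} produces promises that are functions of the observed states.

\begin{lemma}\label{lem:viab}
Let $\Phi_1,\Phi_2$ be $C^2$ functions on $(\T^d)^N\times\R^N$ such that $\cK=\{\Phi_1\le0,\Phi_2\le0\}$ is compact. Let $\mathcal O$ be an open set of triples $(x,y,Z)$. Suppose that at each $(x,y)\in\cK$:
\begin{itemize}
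\item the gradients $\nabla_y\Phi_l$ of the active constraints, those with $\Phi_l(x,y)=0$, are linearly independent;
\item there is $Z$ such that $(x,y,Z)\in\mathcal O$, and $\vol\Phi_l=0$ and $\dr\Phi_l<0$ for every active $l$.
\end{itemize}
Then for every $(x_0,y_0)\in\cK$, the game started at $x_0$ has a Nash equilibrium such that $Y_0=y_0$, $Z$ is bounded, and $(X,Y)\in\cK$ and $(X,Y,Z)\in\mathcal O$ at all times.
\end{lemma}
\begin{proof}
Fix a point of $\cK$ and the corresponding matrix. For the constraints active at this point, the equations
$$\vol^j\Phi_l=\partial_{x^j}\Phi_l+\sum_i\partial_{y^i}\Phi_l\,Z^{ij}=0$$
form a linear system in $Z$ of full row rank, with $C^1$ coefficients. Projecting the given matrix onto the solution set yields a $C^1$ field $Z(x,y)$ that solves the system on a closed ball around the point. Shrink the ball so that on it $(x,y,Z(x,y))\in\mathcal O$, these constraints satisfy $\dr\Phi_l<0$, and the other constraints satisfy $\Phi_l<0$. Finitely many of the concentric open balls of half the radius cover $\cK$.

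Starting from a point of $\cK$, select the first half ball that contains it. With the corresponding field $Z$ and $\alpha^j=Z^{jj}$, solve
$$dY^i=\Big(\lambda Y^i-f^i(X)+\frac12|\alpha^i|^2\Big)dt+\sum_jZ^{ij}\cdot(dW^j-\alpha^jdt)$$
under $\Prob$, until $(X,Y)$ reaches the boundary of the full ball. The process $X$ is given and the coefficients are Lipschitz in $y$, so there is a strong solution. Along it, each $\Phi_l$ either is nonincreasing or stays negative. Hence $(X,Y)$ stays in $\cK$, and we can restart the construction at the exit time.

The exit times do not accumulate. The coefficients are bounded, so $(X,Y)$ would converge at a finite accumulation time, whereas it moves by at least a fixed distance in each step. We have thus constructed a bounded progressively measurable $Z$ with diagonal $\alpha$, and a bounded solution $Y$ of \eqref{eq:BSDE}. By Lemma \ref{lem:nash}, $\alpha$ is a Nash equilibrium.
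\end{proof}

\end{document}
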